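# Face Transversality and the Robustness of Restarted Accelerated Dynamics in Subnetwork Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Pavel and Malikopoulos showed that a restarted accelerated mirror-descent algorithm for two-subnetwork bilinear zero-sum games is robust when the Nash equilibrium is interior. We study how far this hypothesis can be relaxed, assuming smooth strictly convex costs, compact strategy sets satisfying Slater's condition, and synchronized timers. Suppose that the faces of one subnetwork's sets at the equilibrium are not transversal. Then, starting at the equilibrium, an arbitrarily small disturbance that tends to zero causes recurrent disagreement. Its upper limit is at least the inradius of the common feasible set. For polytopes, transversality is necessary and sufficient for robustness of the strategies to additive disturbances. If each subnetwork consists of at least two agents sharing a convex set, interiority is necessary and sufficient. An additional local reset restores robustness at every equilibrium.

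## I. INTRODUCTION

In a two-subnetwork zero-sum game, two teams compete while the members of each team must agree on a strategy through local communication [2]. Accelerated algorithms for such problems have gains that grow with time, which makes them sensitive to disturbances. Restarting the gains is a remedy in optimization [3] and in Nash equilibrium (NE) seeking [4]. Li, Pavel and Malikopoulos [1] extended this approach to constrained games through mirror maps. Their robustness theorem requires the NE to be in the relative interior of the strategy sets, so it leaves open every game with an active inequality constraint.

Several results bear on this case. Input-to-state stability of saddle-point flows was studied in [5], and robustness of distributed linear programming in [6]. The memory stored in the dual variable of mirror descent can make last-iterate convergence arbitrarily slow in matrix games [7] and can prevent convergence in nonconvex optimization [8]. Its behavior at boundary equilibria under random noise was examined in [9]. The last three works do not involve consensus multipliers. In control, small disturbances are known to sustain growing oscillations of a saturated double integrator from large initial states [10]. We show that in a network, the geometry of the constraints can make such states reachable from the equilibrium itself.

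Under the assumptions of Section III, we make two contributions.

a) We identify a condition on the faces of the agents' sets that is necessary for robustness of the algorithm in [1]. When it fails, arbitrarily small vanishing disturbances cause a disagreement whose size is independent of the costs, mirror maps, graphs and restart parameters. This can happen even with strongly convex costs, linearly independent active constraints and strict complementarity.

b) We prove that the condition is sufficient for sets that are locally cones, including polytopes. We also show that one extra local reset removes the need for it on all compact convex sets.

To our knowledge, no exact criterion of this kind was known. The proofs use the Lyapunov function of [1], the Fenchel coupling [11], and the classical idea of energy pumping [12]. The extra reset is an anti-windup step from dual averaging to ordinary mirror descent, in the spirit of [13].

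## II. MATHEMATICAL PRELIMINARIES

*Notation:* All norms are Euclidean, and $N_\Omega(x)$ is the normal cone of a closed convex set $\Omega$ at $x$. The letter $C$ denotes constants that may change from line to line. The *spread* of $x=(x_1,\dots,x_n)$ is
$$\operatorname{spr}(x)=\min_a\max_i\|x_i-a\|.$$

*Convex Analysis:* Write $D_\psi(x,z)=\psi(x)-\psi(z)-\langle\nabla\psi(z),x-z\rangle$. For $\psi$ defined on $\Omega$, let $\psi^*(u)=\sup_{x\in\Omega}\{\langle u,x\rangle-\psi(x)\}$. The Fenchel coupling
$$\Phi_\psi(x,u)=\psi^*(u)-\langle u,x\rangle+\psi(x)$$
is convex in $u$. The following facts are standard [11], [14].

**Lemma 1.** Let $\psi$ be continuously differentiable and $\sigma$-strongly convex on $\Omega$. Then $\nabla\psi^*$ is Lipschitz, and $z=\nabla\psi^*(u)$ is the unique maximizer in the definition of $\psi^*(u)$. It is characterized by $u-\nabla\psi(z)\in N_\Omega(z)$. For $x\in\Omega$,
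$$\Phi_\psi(x,u)=D_\psi(x,z)+\langle u-\nabla\psi(z),z-x\rangle\ge D_\psi(x,z)\ge\tfrac\sigma2\|z-x\|^2.\tag{1}$$

We also use Fenchel duality [14, Thm. 31.1]: for convex functions $F_1,F_2$ that are finite everywhere,
$$\inf_u\{F_1(u)+F_2(u)\}=\max_a\{-F_1^*(a)-F_2^*(-a)\}.\tag{2}$$

*Faces:* For $x\in\Omega$, define
$$\mathcal F_\Omega(x)=\operatorname{span}\{a:\ x+a\in\Omega,\ x-a\in\Omega\}.$$
This is the direction space of the smallest face containing $x$, and it is orthogonal to $N_\Omega(x)$. It is the whole space exactly at interior points, and $\{0\}$ exactly at extreme points.

We call $\Omega$ *locally conic* at $x$ if it agrees near $x$ with $x$ plus a closed convex cone. This holds at all interior points and at every point of a polytope.

## III. PROBLEM STATEMENT

Two connected undirected subnetworks have $n_1$ and $n_2$ agents, with strategies $x_i\in X_i\subset\mathbb R^{p_1}$ and $y_j\in Y_j\subset\mathbb R^{p_2}$. Put $X=\prod_iX_i$ and $Y=\prod_jY_j$. Let $L_l$ be the Kronecker product of the $l$-th graph Laplacian with $I_{p_l}$. Its range is $\mathcal R_l=\{s:\sum_i s_i=0\}$. The game is
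$$\min_{x\in X,\ L_1x=0}\ \ \max_{y\in Y,\ L_2y=0}\ \ \sum_if_i(x_i)+x^\top By-\sum_jg_j(y_j).$$

**Assumption 1.** The costs $f_i,g_j$ are strictly convex on the whole space and have Lipschitz gradients. The sets $X_i,Y_j$ are compact and convex. The intersections $\bigcap_iX_i$ and $\bigcap_jY_j$ contain balls of radii $\rho_1>0$ and $\rho_2>0$.

**Assumption 2.** The generating functions $\psi(x)=\sum_i\psi_i(x_i)$ and $\phi(y)=\sum_j\phi_j(y_j)$ are strongly convex with Lipschitz gradients on $X$ and $Y$.

**Remark 1.** Sets with a common affine hull, such as simplices, are covered by taking orthonormal coordinates on that hull. Dual components orthogonal to the hull do not affect the strategies.

The game has a unique NE $(x^\star,y^\star)$. For $w=(x,\lambda,y,\mu)$ in $Z=X\times\mathbb R^{n_1p_1}\times Y\times\mathbb R^{n_2p_2}$, define
$$\begin{aligned}
h(w)&=\sum_if_i(x_i)+\sum_jg_j(y_j)+\tfrac12x^\top L_1x+\tfrac12y^\top L_2y,\\
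Kw&=(L_1\lambda+By,\ -L_1x,\ L_2\mu-B^\top x,\ -L_2y),\\
\pi(w)&=\psi(x)+\phi(y)+\tfrac12\|\lambda\|^2+\tfrac12\|\mu\|^2 .
\end{aligned}$$
The matrix $K$ is skew-symmetric. With $F=\nabla h+K$, a point $w$ is a saddle point of the augmented Lagrangian exactly when $-F(w)\in N_Z(w)$.

We take the timers of [1] to be synchronized and undisturbed. Their common value $\tau$ rises from $T_0>0$ to $T$ at unit speed and restarts at the times $t_k=k\Delta$, where $\Delta=T-T_0$. Fix $r\ge2$ and put $b=\tau/r\in[b_0,b_1]$, where $b_0=T_0/r$ and $b_1=T/r$.

The states are $\xi=(x,\lambda,y,\mu)$ and $\zeta=(u,\gamma,v,\nu)$. With a bounded measurable disturbance $e=(e_1,e_2)$, the algorithm of [1] is
$$\begin{aligned}
\dot\xi&=(z-\xi)/b+e_1,\\
\dot\zeta&=-b\,[\nabla h(\xi)+Kz]+e_2,\\
z&=\nabla\pi^*(\zeta)=(z_x,\gamma,z_y,\nu).
\end{aligned}\tag{3}$$
Restarts leave $\xi$ and $\zeta$ unchanged.

Multiplier components in $\ker L_l$ do not affect the other components. We discard them, so that $\lambda,\gamma\in\mathcal R_1$ and $\mu,\nu\in\mathcal R_2$. The resulting set $\mathcal S$ of saddle points is closed, and it is nonempty by Slater's condition. It is also bounded. Indeed, the saddle condition gives $-\langle L_1\lambda,x\rangle\le C$ on $X$, and $X$ contains a ball of radius $\rho_1$ around a consensus point. Hence $\rho_1\|L_1\lambda\|\le C$, and similarly for $\mu$.

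At a boundary NE, $u$ can grow without harming the strategies. We therefore judge the algorithm only by $\operatorname{err}(t)=\|(x(t),y(t))-(x^\star,y^\star)\|$.

**Definition 1.** The algorithm is *robust* if for all $R,\delta>0$ there are $\epsilon,\bar t>0$ with the following property. Whenever $\|(\xi(0),\zeta(0))\|\le R$ and $\|e\|_\infty\le\epsilon$, we have $\operatorname{err}(t)\le\delta$ for all $t\ge\bar t$.

For $w\in\mathcal S$, set
$$H(\xi)=D_h(\xi,w),\qquad J(\xi)=D_h(w,\xi),\qquad V_w=b^2H(\xi)+\Phi_\pi(w,\zeta).$$
The functions $H$ and $J$ depend only on $(x,y)$, are the same for all $w\in\mathcal S$, and vanish only at the NE.

**Lemma 2.** Under Assumptions 1 and 2, $V_w$ does not increase at restarts, and between restarts
$$\dot V_w\le-bJ(\xi)+b^2\|\nabla h(\xi)-\nabla h(w)\|\,\|e_1\|+\|z-w\|\,\|e_2\|.\tag{4}$$
If $e$ is integrable, then $\operatorname{err}(t)\to0$, wherever the NE lies.

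*Proof:* A restart decreases $b$. During flows, write $g=\nabla h(\xi)-\nabla h(w)$. By skew-symmetry of $K$, the part of $\dot V_w$ not involving $e$ is
$$\tfrac2r bH+b\langle g,z-\xi\rangle-b\langle z-w,g+F(w)\rangle.$$
Since $\langle z-w,F(w)\rangle\ge0$, $\langle g,\xi-w\rangle=H+J$ and $r\ge2$, this proves (4).

The first equation of (3) and compactness of $X\times Y$ show that $(x,y)$ is bounded and Lipschitz in time. By (1),
$$\dot V_w\le-b_0J+C\|e\|(1+\sqrt{V_w}).\tag{5}$$
For integrable $e$, it follows that $V_w$ is bounded and $J$ is integrable. Barbalat's lemma gives $J\to0$. $\square$

Thus convergence does not require an interior NE. Persistent disturbances behave differently.

**Example 1.** Take two agents joined by a unit edge, with $X_i=[0,1]$, $f_i(x)=x+x^2/2$, $\psi_i(x)=x^2/2$ and $B=0$. Start their states at zero, so that $x=x^\star$. Add the constant bias $(\epsilon/2,-\epsilon/2)$ to $\dot\gamma$. As long as $u\le0$, we have $x=0$ and
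$$\gamma_1-\gamma_2=\epsilon t,\qquad \dot u_1=-b(1+\epsilon t),\qquad \dot u_2=-b(1-\epsilon t).$$
Since $b$ is periodic, $u_2$ returns to zero at time $2/\epsilon+O(1)$. At that time $\gamma_1-\gamma_2=2+O(\epsilon)$. The derivatives of $x$ and $\gamma$ are bounded, so $\dot u_2\ge b_0/2$ on a subsequent interval of fixed length. Hence $x_2$ reaches a positive level that is independent of small $\epsilon$.

In this example, the saturated mirror maps hide the drift of the multipliers. We now determine when this can happen and how much damage it can do.

## IV. ROBUSTNESS AT BOUNDARY EQUILIBRIA

Assumptions 1 and 2 hold throughout this section.

### A. Transversality and Windup

**Definition 2.** The set $X$ is *transversal* at $x\in X$ if
$$s_i\perp\mathcal F_{X_i}(x_i)\ \text{ for all } i\quad\text{and}\quad\sum_is_i=0$$
imply $s=0$. The definition for $Y$ is the same.

Equivalently, the codimension of $\bigcap_i\mathcal F_{X_i}(x_i)$ is the sum of the individual codimensions. For polytopes, this says that the spans of different agents' active normals are linearly independent. For curved sets it can be much stronger.

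Let $\Lambda=b_1(\kappa+\|K\|)$, where $\kappa$ is the Lipschitz constant of $\nabla h$. Fix $w^\star=(x^\star,\lambda^\star,y^\star,\mu^\star)\in\mathcal S$, and write
$$F(w^\star)=(c_x,0,c_y,0),\qquad \beta(t)=\int_0^tb.$$
We call $(\xi,\zeta)=(w^\star,\nabla\pi(w^\star))$ the *rest state*. The undisturbed solution starting there has $\xi\equiv w^\star$.

**Lemma 3.** Suppose that $X$ is not transversal at a point $\hat x\in X$ with $\langle c_x,\hat x-x^\star\rangle=0$. Let $\epsilon>\Lambda\|\hat x-x^\star\|$ and $M>0$. Some disturbance with $e_1=0$ and $\|e\|_\infty\le\epsilon$ steers (3) in finite time from the rest state to a state with $\|\gamma-\lambda^\star\|=M$.

*Proof:* By nontransversality, there is a unit vector $d\in\mathcal R_1$ such that $s=L_1d$ satisfies $\langle s,a\rangle=0$ whenever $\hat x\pm a\in X$. Choose $\eta,\delta>0$ with
$$\eta+\Lambda(\|\hat x-x^\star\|+\delta)\le\epsilon,$$
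and put $R=b_1M^2/\eta$.

We first find a long segment in direction $s$ on which the mirror map barely moves. Let $\hat\Phi=\Phi_\psi(\hat x,\cdot)$. Its conjugate equals $\psi(\hat x+a)-\psi(\hat x)$ when $\hat x+a\in X$, and $+\infty$ otherwise. By (2),
$$\inf_u\{\hat\Phi(u)+\hat\Phi(u-Rs)\}
=\max_{\hat x\pm a\in X}\{R\langle s,a\rangle+2\psi(\hat x)-\psi(\hat x+a)-\psi(\hat x-a)\}=0.$$
Let $\sigma$ be the strong convexity modulus of $\psi$. Since $\hat\Phi$ is convex and nonnegative, there is $\hat u$ such that
$$\hat\Phi(\hat u-\theta s)\le\sigma\delta^2/2\qquad(0\le\theta\le R).\tag{6}$$

The hypothesis on $\hat x$ implies that $-c_x$ is normal to $X$ at every point of $[x^\star,\hat x]$. In particular,
$$\hat\Phi(u-\theta c_x)\le\hat\Phi(u)\qquad(\theta\ge0).\tag{7}$$

We now prescribe $\zeta$ by
$$u=p(t)-\beta c_x-s\int_0^tbm,\qquad\gamma=\lambda^\star+m(t)d,\qquad v=\nabla\phi(y^\star)-\beta c_y,\qquad\nu=\mu^\star.$$
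The functions $p$ and $m$ evolve in three phases.

1. With $m=0$, let $p$ traverse the image of $[x^\star,\hat x]$ under $\nabla\psi$ at speed at most $\eta$.
2. With $m=0$, let $p$ move along the segment from $\nabla\psi(\hat x)$ to $\hat u$ at speed at most $\eta$.
3. With $p=\hat u$, let $m$ increase from $0$ to $M$ at rate $\eta$.

In phase 1, $z_x\in[x^\star,\hat x]$. In phase 2, $\hat\Phi(p)\le\sigma\delta^2/2$ by convexity. In phase 3, $\int_0^t bm\le R$. Thus (1), (6) and (7) give $\|z_x-\hat x\|\le\delta$ in the last two phases. Also, $z_y=y^\star$ throughout.

Let $\xi$ solve $\dot\xi=(z-\xi)/b$ from $w^\star$. Then $y\equiv y^\star$, and both $x$ and $z_x$ stay within $\|\hat x-x^\star\|+\delta$ of $x^\star$. The pair $(\xi,\zeta)$ solves (3) with
$$e_2=(\dot p,\dot m d,0,0)+b[\nabla h(\xi)-\nabla h(w^\star)]+bK(z_x-x^\star,0,0,0).$$
Since $h$ does not depend on the multipliers, $\|e_2\|\le\epsilon$. $\square$

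### B. Growth of Oscillations

This subsection does not use transversality. We consider solutions with $e_1=0$ and $x(0)\in X$, so that $x(t)\in X$. They satisfy
$$\dot u=-bL_1\gamma+A(t),\qquad\dot\gamma=bL_1z_x+e_\gamma,\tag{8}$$
where $e_\gamma$ is the $\gamma$-component of $e_2$ and $A$ collects the remaining terms. By compactness, $A$ and $\dot\gamma$ are bounded in terms of the problem data and $\|e\|_\infty$ alone.

Let $\psi_c$ be the restriction of $\psi$ to $X\cap\ker L_1$. Define the energy
$$\mathcal E=\tfrac12\|\gamma\|^2+G(u),\qquad G=\psi^*-\psi_c^*\ge0.$$
Since $L_1\nabla\psi_c^*(u)=0$, the terms involving $L_1$ cancel on differentiation:
$$\dot{\mathcal E}=\langle\gamma,e_\gamma\rangle+\langle z_x-\nabla\psi_c^*(u),A\rangle.$$
Hence there are constants $C_0,C_1>0$ such that, whenever $\|e(t)\|\le1$,
$$\dot{\mathcal E}\ge\langle\gamma,e_\gamma\rangle-C_0,\qquad\|\dot\gamma\|\le C_1.\tag{9}$$

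**Lemma 4.** For $\eta\in(0,1]$ and $k\ge1$ there is a threshold $\mathcal E_0(\eta,k)$ with the following property. If $\mathcal E(t)\ge\mathcal E_0(\eta,k)$, there are $\ell\ge1$ and a unit vector $d\in\mathcal R_1$ such that applying only $e_\gamma=\eta d$ on $[t,t+\ell]$ gives
$$\mathcal E(t+\ell)\ge\mathcal E(t)+k\ell.$$

*Proof:* By (9), it suffices to make the average of $\langle\gamma,d\rangle$ at least $(k+C_0)/\eta$. Put $\Gamma=(k+C_0)/\eta+C_1$. If $\|\gamma(t)\|\ge\Gamma$, take $\ell=1$ and $d=\gamma(t)/\|\gamma(t)\|$.

Otherwise, take $\ell=4\Gamma/\eta$ and write $u_0=u(t)$. For every choice of $d$, (8) gives $\|u-u_0\|\le R$ on the interval, where $R$ depends only on $\eta$, $k$ and the problem data. Set
$$\mathcal E_0(\eta,k)=\Gamma^2/2+1+R\operatorname{diam}X.$$
Then $G(u_0)\ge1+R\operatorname{diam}X$. For $\|u-u_0\|\le R$, the maximizing property of $z_x=\nabla\psi^*(u)$ gives
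$$\langle u_0,z_x\rangle-\psi(z_x)\ge\psi^*(u_0)-R\operatorname{diam}X\ge\psi_c^*(u_0)+1.$$
Thus, for every choice of $d$, the point $z_x$ remains in the compact convex set
$$\Omega=\{x\in X:\ \langle u_0,x\rangle-\psi(x)\ge\psi_c^*(u_0)+1\}.$$

This set contains no consensus point, so $0\notin L_1\Omega$. By separation in $\mathcal R_1$, some unit vector $d$ satisfies $\langle d,L_1x\rangle\ge0$ on $\Omega$. For this $d$, (8) shows that $\langle\gamma,d\rangle$ increases at rate at least $\eta$. Its average is therefore at least $-\Gamma+\eta\ell/2=\Gamma$. $\square$

**Lemma 5.** If $\limsup_{t\to\infty}\mathcal E(t)/t=\infty$, then $\limsup_{t\to\infty}\operatorname{spr}(x(t))\ge\rho_1$.

*Proof:* By (8), both $\|\gamma\|$ and $\|\dot u\|$ are $O(t)$. The component of $u$ in $\ker L_1$ is also $O(t)$.

We claim that $\limsup\|u(t)\|/t=\infty$. Otherwise $G(u(t))=O(t)$. There are then times $\theta_k\to\infty$ at which $m_k=\|\gamma(\theta_k)\|$ satisfies $m_k^2/\theta_k\to\infty$. Put $d_k=\gamma(\theta_k)/m_k$. Since $\dot\gamma$ is bounded, $\langle\gamma,d_k\rangle\ge m_k/2$ on $[\theta_k,\theta_k+m_k/C]$. On this interval,
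$$-\langle\dot u,L_1^\dagger d_k\rangle\ge b_0m_k/2-C,$$
where $L_1^\dagger$ is the pseudoinverse. So $u$ changes by at least a constant multiple of $m_k^2$. But the interval ends at time $O(\theta_k)$, so both endpoint values are $O(\theta_k)$. This contradiction proves the claim.

Now choose new times $\theta_k\to\infty$ such that $\|u(\theta_k)\|/\theta_k\to\infty$ and $u(\theta_k)/\|u(\theta_k)\|\to q$. The bounds above imply that $q\in\mathcal R_1$. They also imply, for each fixed $\ell$, that $u(t)/\|u(\theta_k)\|\to q$ uniformly on $[\theta_k,\theta_k+\ell]$.

Let $x^\circ$ be the center of the ball in $\bigcap_iX_i$. Compare the maximizer $z_x$ with the feasible point whose blocks are $x^\circ+\rho_1q_i/\|q_i\|$, or $x^\circ$ when $q_i=0$. Since $\psi$ is bounded on $X$ and $\sum_iq_i=0$,
$$\langle q,z_x(t)\rangle\ge\rho_1\sum_i\|q_i\|-o(1)$$
uniformly on these intervals. Integrating $\dot x=(z_x-x)/b$ gives
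$$\langle q,x(\theta_k+\ell)\rangle\ge\rho_1\sum_i\|q_i\|-o(1)-C\exp(-\ell/b_1).$$
Finally, $\sum_iq_i=0$ implies $\langle q,x\rangle\le\operatorname{spr}(x)\sum_i\|q_i\|$. Let $k\to\infty$ and then $\ell\to\infty$. $\square$

### C. Main Results

The first result is the lower bound.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $w^\star\in\mathcal S$. Suppose that $X$ is not transversal at a point $\hat x\in X$ with $\langle c_x,\hat x-x^\star\rangle=0$. For every $\epsilon>\Lambda\|\hat x-x^\star\|$ there is a disturbance with
$$e_1=0,\qquad\|e\|_\infty\le\epsilon,\qquad e(t)\to0,$$
for which the solution of (3) from the rest state satisfies
$$\limsup_{t\to\infty}\operatorname{err}(t)\ \ge\ \limsup_{t\to\infty}\operatorname{spr}(x(t))\ \ge\ \rho_1.\tag{10}$$
In particular, if $X$ is not transversal at $x^\star$, this holds for every $\epsilon>0$, and (3) is not robust. The symmetric statements hold for $Y$.

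*Proof:* Put $\eta_k=\min\{\epsilon,1\}/k$. Use Lemma 3 to reach $\mathcal E\ge\mathcal E_0(\eta_1,1)$, and then proceed in stages.

In stage $k$, apply Lemma 4 with $(\eta_k,k)$ at least once, and repeat until
$$\mathcal E(t)\ge\max\{\mathcal E_0(\eta_{k+1},k+1),\ kt/2\}.$$
Each application lasts at least one time unit and raises $\mathcal E$ at average rate at least $k$, so every stage ends. The resulting disturbance tends to zero, and $\limsup\mathcal E(t)/t=\infty$.

Lemma 5 gives the second inequality in (10). The first holds because $x^\star$ is a consensus point. $\square$

**Remark 2.** The constant in (10) is optimal. If the agents share a ball of radius $\rho_1$, no feasible configuration has a larger spread. By Lemma 2, the disturbance cannot also be made integrable. The proof uses only $b_0\le b\le b_1$, so no other prescribed common restart schedule with such bounds avoids the conclusion.

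**Remark 3.** The perturbation model of [1] uses one signal $\tilde e$ as both measurement error and additive error. Theorem 1 applies to that model too. Solve $\dot{\tilde e}+\tilde e=e$ with $\tilde e(0)=0$, subtract $\tilde e$ from the state, and take the perturbation to be zero at the jump instants. This gives a solution of that model with $\|\tilde e\|_\infty\le\epsilon$ and the same strategies.

For the converse, we treat (3) together with a modified algorithm. In the modification, each agent also performs the local update
$$u_i^+=\nabla\psi_i(\nabla\psi_i^*(u_i)),\qquad v_j^+=\nabla\phi_j(\nabla\phi_j^*(v_j))\tag{11}$$
at every restart. This preserves $z$ and deletes the normal component $\omega=\zeta-\nabla\pi(z)\in N_Z(z)$.

**Theorem 2.** Let Assumptions 1 and 2 hold.

i) If $X$ and $Y$ are transversal and locally conic at $x^\star$ and $y^\star$, respectively, then (3) is robust.

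ii) With the reset (11), the algorithm is robust without further conditions.

*Proof:* By (1), the reset does not increase $V_w$. Let $W=\min_{w\in\mathcal S}V_w$, with values at $t_k$ taken after the restart.

Fix $R$ and suppose $\|e\|_\infty\le\epsilon\le1$. The strategies stay in a bounded set depending only on $R$. By (5), $W(t_1)\le W_0$ for some $W_0=W_0(R)>0$. On any period with $W(t_k)\le W_0$, apply (5) to a saddle point attaining the minimum at $t_k$. It shows that $z$ is uniformly bounded on the period and that
$$W(t)\le W(t_k)-b_0\int_{t_k}^tJ+C\epsilon,\qquad t\in[t_k,t_{k+1}].\tag{12}$$

*Claim.* For each $\delta'\in(0,W_0/2)$ there is $\eta\in(0,1]$ such that, for $k\ge1$,
$$\epsilon\le\eta\ \text{ and }\ \delta'\le W(t_k)\le W_0\quad\Longrightarrow\quad\int_{t_k}^{t_{k+1}}J\ge\eta.$$

Suppose not. There is then a sequence of solution periods, shifted to $[0,\Delta]$, with $\|e\|_\infty\to0$, $\int J\to0$ and $\delta'\le W(0)\le W_0$. The functions $(x,y)$ and $z$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly.

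Since $\int J\to0$, the limit of $(x,y)$ is the NE. The integrated first equation of (3) shows that $(z_x,z_y)$ has the same limit. The multiplier equations then show that the limits of $\gamma$ and $\nu$ are constant. Hence
$$z\to w_\infty=(x^\star,\gamma_\infty,y^\star,\nu_\infty),\qquad\omega(\Delta^-)-\omega(0)\to-\beta(\Delta)F(w_\infty).\tag{13}$$
It suffices to prove that
$$w_\infty\in\mathcal S\quad\text{and}\quad\langle\omega(0),z(0)-w_\infty\rangle\to0.\tag{14}$$
Indeed, (1) then gives $W(0)\le V_{w_\infty}(0)\to0$, a contradiction.

In case ii), $\omega(0)=0$. The normal cone has a closed graph, so (13) gives $-F(w_\infty)\in N_Z(w_\infty)$. This proves (14).

In case i), once $z_x$ is close to $x^\star$, the points $x^\star+\theta(z_x-x^\star)$ lie in $X$ for $0\le\theta\le2$. Therefore $\langle\omega_x,z_x-x^\star\rangle=0$, and so $\omega_x\in N_X(x^\star)$. The same holds for $Y$, and the multiplier components of $\omega$ are zero. This proves the second part of (14).

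For the first part, note that $\omega_x\perp\mathcal F_X(x^\star)$. By (13), the $x$-component $F_x(w_\infty)$ is also orthogonal to $\mathcal F_X(x^\star)$. So is $F_x(w^\star)$ for any $w^\star\in\mathcal S$. Their difference is $L_1(\gamma_\infty-\lambda^\star)\in\mathcal R_1$, which vanishes by transversality. Thus $\gamma_\infty=\lambda^\star$, and likewise $\nu_\infty=\mu^\star$. This proves the claim.

Now take $\epsilon\le\eta$ with $C\epsilon\le\min\{b_0\eta/2,\delta'\}$. By (12), a period starting with $W\in[\delta',W_0]$ lowers $W$ by at least $b_0\eta/2$. A period starting with $W<\delta'$ ends with $W\le2\delta'$. After a uniformly bounded number of periods, $W(t)\le3\delta'$ forever.

Finally, $b_0^2H\le W$, and the convex function $H$ vanishes only at the NE. Taking $\delta'$ small enough gives $\operatorname{err}(t)\le\delta$. $\square$

Together, the two theorems give exact criteria.

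**Corollary 1.** Let Assumptions 1 and 2 hold.

i) If all strategy sets are polytopes, (3) is robust if and only if $X$ and $Y$ are transversal at the NE.

ii) If $n_1,n_2\ge2$ and the agents within each subnetwork share a strategy set, (3) is robust if and only if the NE is interior.

iii) Suppose that $x^\star$ is interior, $X_1=X_2$, and $x_1^\star$ is at distance $\delta$ from the boundary of $X_1$. Then the conclusion of Theorem 1 holds for every $\epsilon>\sqrt2\Lambda\delta$.

*Proof:* Polytopes are locally conic, which gives i).

At interior points, both hypotheses of Theorem 2 i) hold. If two agents occupy the same boundary point of the same set, take a nonzero normal $q$ there. Then $s=(q,-q,0,\dots,0)$ violates transversality. This gives ii).

In iii), $c_x=0$. Obtain $\hat x$ from $x^\star$ by moving agents 1 and 2 to the same nearest boundary point, and apply Theorem 1. $\square$

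Part iii) concerns games already covered by [1]. It shows that the tolerable disturbance is at most proportional to the distance from the NE to the boundary.

In the last two examples, $n_1=2$, $B=0$, and the second subnetwork is a single agent on an interval.

**Example 2.** Let $f_i(x)=\frac12\|x-(1,1)\|^2$, and take the squares
$$X_1=[-2,0]\times[-1,1],\qquad X_2=[-1,1]\times[-2,0].$$
Then $x^\star=0$, the two active normals are orthogonal, and strict complementarity holds. The faces are perpendicular edges, so (3) is robust.

Now replace each square by its inscribed disk. The NE, the active normals and the multipliers are unchanged. However, both faces are now points, so transversality fails. Arbitrarily small vanishing disturbances give
$$\limsup_{t\to\infty}\|x_1(t)-x_2(t)\|\ge2\rho_1=2-\sqrt2.$$
Thus robustness cannot be decided from the first-order optimality conditions.

**Example 3.** The local cone hypothesis cannot be deleted from Theorem 2 i). Let $X_1\subset\mathbb R^3$ be the convex hull of the circle $\{(1-\cos\theta,\sin\theta,0)\}$ and the points $(0,0,\pm1)$. Let $X_2=[-3,3]^2\times[0,1]$ and $f_i(x)=\frac12\|x\|^2$.

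At $x^\star=0$, the faces are a vertical segment and a horizontal facet, which are transversal. The other points of the circle are extreme points of $X_1$ and accumulate at the origin. Hence transversality fails at points $\hat x=(\hat x_1,0)$ arbitrarily close to $x^\star$. With $\lambda^\star=0$ we have $c_x=0$, so Theorem 1 applies for every $\epsilon>0$.

## V. CONCLUDING REMARKS

For compact strategy sets shared by at least two agents in each subnetwork, the interior assumption of [1] cannot be weakened. For individual polytopes, it can be replaced exactly by transversality of the faces at the equilibrium. The reset (11) gives robustness without either condition and needs no extra communication. Our positive results concern the strategies under additive disturbances, with exact synchronized timers. We leave open their extension to perturbed timers, and an exact criterion for the unmodified algorithm on arbitrary curved sets.
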